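# Principal Component Extraction Without a Covariance Matrix: RLS Learning on Orthogonal Mixtures of Infinite-Variance Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—The recursive least squares (RLS) rule of Bannour and Azimi-Sadjadi was designed to reproduce the Karhunen–Loève (KL) transform without forming the covariance matrix. This paper asks what the rule learns when that matrix does not exist. The inputs are independent samples of an orthogonal mixture of independent symmetric sources, with tail index $\alpha\in(0,2)$ and tail constants $c_1>c_2\ge\dots\ge c_N\ge0$. If $c_2>0$, the leading sample eigenvector switches between sources forever. The unmodified RLS rule is nevertheless shown to converge almost surely to the direction of the first source, from every nonzero initial weight. Its angular error decays with the exact exponent $(2/\alpha)\min(1/2,\,1-c_2/c_1)$. For $c_2\le c_1/2$ and sources with finite Fisher information, this exponent is minimax optimal. Lower order neurons behave similarly under exact deflation, distinct tail constants and a common tail index, but their weights can collapse to zero when the indices differ by more than a factor of three.**

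## I. Introduction

Principal components are defined through second moments. Many signals, including radar clutter and impulsive interference, are modeled by distributions whose second moments are infinite. The KL transform can still be computed from a sample of such data, but a few extreme observations dominate the sample covariance matrix. After rescaling, this matrix has a random limit [2], so more data need not stabilize its eigenvectors.

Learning rules such as Oja's [3] avoid forming the matrix. Bannour and Azimi-Sadjadi [1] replaced the prescribed step size by an RLS gain, and judged the result by its closeness to the KL transform. The RLS recursion was later analyzed by Yang [4] under moment assumptions, and by Sikora and Skarbek [5] for bounded inputs. The sharp guarantees for Oja's rule in [6], [7] also assume bounded inputs, and their goal is to match the batch estimate.

For heavy tails, the usual approach is to change the method. Robust subspace trackers were proposed in [8]. Pham, Rinaldo and Sarkar [7] apply Oja's rule to normalized differences of elliptical samples and obtain errors of order $n^{-1/2}$. Anderson *et al.* [9] recover orthogonal mixtures with polynomially many samples by damping the tails. Rates faster than $n^{-1/2}$ are known for batch estimators in source separation [10] and time series analysis [11].

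This paper asks whether the RLS rule, left unchanged, can succeed where the transform it imitates fails. For orthogonal mixtures of independent symmetric sources with one dominant power-law tail, it can. The result covers every tail index in $(0,2)$, including inputs with no mean, and the rule does not need to know the index. To the author's knowledge, this is the first convergence theorem for a linear principal component learning rule driven by raw infinite-variance data.

Section II describes the rule and the input model. Section III states the convergence theorems. Section IV compares the rule with the KL transform, with prescribed step sizes, and with a minimax bound. Section V concludes.

## II. RLS Learning with Heavy-Tailed Inputs

### A. RLS Learning

*1) The First Component:* Equations (18)–(21) of [1] can be written as

$$h(n)=w^\top(n-1)x(n),\qquad P(n)^{-1}=P(n-1)^{-1}+h^2(n),\tag{1}$$

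$$w(n)=w(n-1)+P(n)h(n)\,[x(n)-h(n)w(n-1)].\tag{2}$$

The vector $u(n)=w(n)/P(n)$ then satisfies

$$u(n)=u(n-1)+h(n)x(n)=[I+P(n-1)x(n)x^\top(n)]\,u(n-1).\tag{3}$$

*2) Lower Order Components:* The scheme of [1] deflates the desired output and leaves the input intact. As in Theorem 3.2 of [1], suppose that the first $m-1$ neurons equal their limits $\pm e_1,\dots,\pm e_{m-1}$. Neuron $m$ then uses (1) unchanged, and (2) with $x(n)$ replaced by $Qx(n)$, where $Q=I-\sum_{i<m}e_ie_i^\top$.

### B. Input Model

Let $N\ge2$ be fixed and let $e_1,\dots,e_N$ be an unknown orthonormal basis. Throughout, the inputs are independent copies of

$$x=\sum_{j=1}^N s_je_j,\tag{4}$$

where the sources $s_j$ are independent, symmetric, and not identically zero. The tail condition is that, for some $0<\alpha<2$,

$$\lim_{t\to\infty}t^\alpha\Pr(|s_j|>t)=c_j,\qquad c_1>c_2\ge\dots\ge c_N\ge0.\tag{5}$$

This covers stable, Student and symmetric Pareto sources of index $\alpha$. Sources with lighter tails have $c_j=0$. Adding independent white Gaussian noise to $x$ preserves the model and the constants.

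## III. Convergence Analysis

*Theorem 3.1:* Assume (4) and (5). For every $w(0)\ne0$ and $P(0)>0$, the following hold with probability one.

1) The weight vector $w(n)$ converges to $e_1$ or to $-e_1$.

2) $P(n)=n^{-2/\alpha+o(1)}$.

3) For every $j\ge2$,

$$\limsup_{n\to\infty}\frac{\log|e_j^\top w(n)|}{\log n}=-\frac2\alpha\min\Big(\frac12,\ 1-\frac{c_j}{c_1}\Big).\tag{6}$$

The upper limit is a limit if $c_j>c_1/2$. The angle between $w(n)$ and the line through $e_1$ has the exponent given by $j=2$.

*Proof:* See Appendix A.

*Theorem 3.2:* Assume (4), let $2\le m<N$, and let $s_m,\dots,s_N$ satisfy (5), with $c_m>c_{m+1}$. Train neuron $m$ with the exact deflation of Section II-A, from $w(0)\ne0$ and $P(0)>0$.

1) Suppose that $\Pr(|s_i|>t)=O(t^{-\alpha})$ for all $i<m$, or that $Qw(0)=w(0)$. Then the conclusions of Theorem 3.1 hold with $e_m,c_m$ in place of $e_1,c_1$, and with $j>m$.

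2) Suppose that some $i<m$ has $e_i^\top w(0)\neq0$ and $\liminf_{t\to\infty}t^{\alpha_0}\Pr(|s_i|>t)>0$, where $0<\alpha_0<\alpha/3$. Then $w(n)\to0$ almost surely.

*Proof:* See Appendix B.

*Remarks:*

1) The mechanism can be read from (3). The KL transform adds the squares $s_j^2$, so the largest few decide the outcome. Apart from cross terms, the RLS rule multiplies coordinate $j$ by $1+Ps_j^2$. The logarithm of this factor has mean asymptotically proportional to $c_jP^{\alpha/2}$, and these logarithms obey a law of large numbers.

2) The quantity $2\log n/\log(1/P(n))$ converges to $\alpha$. Thus the register from which [1] estimates the variance estimates the tail index in this model.

3) Orthogonality cannot simply be dropped. If $x=\sum s_ja_j$ for an arbitrary basis $a_j$, Step 1 of Appendix A remains valid. For $c_j>0$, infinitely many steps then have $\sqrt P s_j\in[1,2]$ with the other sources bounded. By (3), any limiting direction must be parallel or orthogonal to $a_j$.

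4) The collapse in Theorem 3.2 occurs because an extracted source still enters $h(n)$ and drives down the gain. Deflating the initial weight once prevents it.

## IV. Comparison with Other Methods

This section assumes (4) and (5).

### A. The Standard KL Transform

*Proposition 4.1:* Almost surely, every $e_j$ with $c_j>0$ is, up to sign, a cluster point of the leading eigenvector of $S(n)=\sum_{k\le n}x(k)x^\top(k)$.

*Proof:* This follows from the classical limit law for $S(n)$; see [2]. In the basis $e_j$, the off-diagonal summands are symmetric and have all moments of order below $\alpha$. By the Marcinkiewicz–Zygmund law, their sums are $o(n^{2/\alpha})$. The diagonal entries are independent, and $n^{-2/\alpha}S_{jj}(n)$ converges in law to $c_j^{2/\alpha}Z_j$, where the $Z_j$ are i.i.d. positive $\alpha/2$-stable variables.

Up to sign, the leading eigenvector therefore converges in law to $e_{j^*}$, where $j^*$ maximizes $c_j^{2/\alpha}Z_j$. By Fatou's lemma, $e_j$ is a cluster point with probability at least $\Pr(j^*=j)>0$. The Hewitt–Savage law makes this probability one. ∎

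For example, take Cauchy sources with scales $2,1,\dots,1$. Then $Z_j\propto g_j^{-2}$ with $g_j$ standard normal, so $j^*=1$ exactly when $|g_1|<2\min_{j>1}|g_j|$. Since $|g_1|$ has a concave distribution function on $[0,\infty)$, this event has probability at most $2/N$.

In the dimension $N=64$ used in [1], the KL transform thus selects the dominant source with limiting probability at most $1/32$. On the same data, the RLS rule finds it almost surely, with angular error at most $n^{-1+o(1)}$.

### B. Prescribed Step Sizes

Oja's normalized rule follows the direction of $v(n)=[I+\mu_nx(n)x^\top(n)]v(n-1)$. Let the steps $\mu_n>0$ be deterministic and tend to zero. Let $v(0)$ have a density and be independent of the data.

*Proposition 4.2:* If $c_2>0$ and the direction of $v(n)$ converges to $\pm e_1$ with positive probability, then

$$\sum\mu_n^{\alpha/2}=\infty\quad\text{and}\quad\sum\mu_n^\alpha<\infty .$$

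*Proof:* If the first sum is finite, then $\sum\mu_n\|x(n)\|^2<\infty$ almost surely. The matrix product then has an invertible limit, and success requires $v(0)$ to lie on a single line.

If the second sum is infinite, then infinitely often the first two coordinates of $\sqrt{\mu_n}\,x(n)$ lie in $[1,2]$ and the others in $[-1,1]$. Such a step maps $e_1$ to a vector of slope at least $2/5$, which rules out convergence. ∎

Hence, when $c_2>0$, no such schedule works for both of the indices $\alpha$ and $\alpha/2$. The RLS gain works for all indices.

### C. A Lower Bound for All Estimators

*Proposition 4.3:* Suppose that $s_1$ and $s_2$ have densities with finite Fisher information for location. There is $\kappa>0$ such that every estimator of the line through $e_1$ from $n$ samples has, for some orthonormal basis, angular error at least $\kappa n^{-1/\alpha}$ with probability at least $1/4$.

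*Proof:* We use Le Cam's two-point method. Conditioning on $s_1$ shows that the shear $s_2\mapsto s_2+\vartheta s_1$ moves the input law by a squared Hellinger distance of at most

$$C\,E\min(1,\vartheta^2s_1^2)\le C'|\vartheta|^\alpha.$$

The same holds with the two sources exchanged. A rotation by a small angle $\vartheta$ is a product of three such shears with parameters $O(\vartheta)$. Hellinger distance is a metric invariant under bijections, so the rotation obeys a bound of the same order.

For $\vartheta=2\kappa n^{-1/\alpha}$ with $\kappa$ small, the two $n$-sample laws are therefore within $1/2$ in total variation. Under one of them, the error is at least $\vartheta/2$ with probability at least $1/4$. ∎

By (6), the RLS rule attains this exponent whenever $c_2\le c_1/2$.

## V. Conclusion

For the orthogonal mixtures (4), (5), the RLS rule ranks sources by their tail constants. It converges even when the KL transform does not, and under the conditions of Section IV-C its error exponent is optimal.

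The results are asymptotic, in fixed dimension, and for samples independent in time. Theorem 3.2 assumes exact deflation. For undeflated initial weights, it leaves open the case of an extracted source with tail index in $[\alpha/3,\alpha)$.

## Appendix A: Proof of Theorem 3.1

The proof uses small powers as Lyapunov functions, following Khasminskii [12], and a noise-driven escape argument in the spirit of Pemantle [13].

*Notation.* Coordinates refer to the basis $e_j$. Put $\beta=\alpha/2$ and $d=1/P$. The current state is $(u,d)$, the next input is $x$, and a prime marks the next state. One-step expectations are conditional on the past. Define

$$z=x/\sqrt d,\qquad f=u/\|u\|,\qquad y=(z^\top f)^2,\qquad p=d^{-\beta},\qquad T_n=\sum_{k<n}p_k,$$

$$\zeta=\sum_{i\ne j}|s_is_j|,\qquad \chi=\zeta/d,\qquad \eta=d^{-1/2}(\log d)^{1/\alpha}.$$

The positive constants $C,\kappa$ may change between lines. By (3),

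$$u_j'=A_ju_j+b_j,\qquad A_j=1+z_j^2,\qquad b_j=s_j\sum_{i\ne j}s_iw_i.\tag{A.1}$$

Here $|b_j|\le\zeta\|w\|=\chi\|u\|$, and $b_j$ has mean zero given the magnitudes $|s_i|$.

For any vector $v$, at least one of the two signs of $s_i$ gives $|v^\top x|\ge|v_is_i|$. We call this the *sign property*. Fix $B$ such that $\Pr(1/B\le|s_i|\le B)>0$ for all $i$.

*Tail estimates.* By (5), $\Pr(\|z\|^2>t)\le Cpt^{-\beta}$ for all $t>0$, and $\Pr(z_j^2>t)/p\to c_jt^{-\beta}$ as $d\to\infty$. For $\theta<\beta$, dominated convergence gives

$$E\,\frac{A_j^\theta-1}{\theta}=(c_jJ(\theta)+o(1))\,p,\qquad J(\theta)=\int_0^\infty(1+t)^{\theta-1}t^{-\beta}dt.\tag{A.2}$$

For $\theta=0$ the left side means $E\log A_j$. The limits for $j=1$ remain valid if $z_1$ is replaced by $z^\top v$ with $v\to\pm e_1$, because $\big||z^\top v|-|z_1|\big|\le\|v\mp e_1\|\|z\|$.

Let $G(t)=t^{-\alpha}\log(3+t)$. For $i\neq j$, independence gives $\Pr(|s_is_j|>t)\le CE\min(1,|s_i/t|^\alpha)\le CG(t)$. Integrating, we obtain, for $0<a\le1$ and $d\ge3$,

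$$E\min(1,\zeta^2/t^2)\le CG(t),\qquad E\min(1,\chi^2/a^2)\le Cp(\eta/a)^\alpha.\tag{A.3}$$

*Martingale facts.* Two standard results [14] are used repeatedly. First, a series of adapted terms in $[0,1]$ converges, almost surely, exactly when the series of their conditional means does. Second, a locally square integrable martingale converges where its predictable variation is finite, and is of smaller order than that variation elsewhere.

**1) Divergence of the sums.** By (3), $\|u'\|^2\ge\|u\|^2+2d(d'-d)$. The sign property gives $|f^\top x|\ge\kappa$ infinitely often. If $d$ stayed bounded, then $\|w\|$ would be bounded below and $\sum h^2$ would diverge, a contradiction. Hence $d\to\infty$, and so $\|u\|\to\infty$.

Let $Y_n$ be the sum of $\log(1+\|z\|^2)$ over the first $n$ steps. Each term has conditional first and second moments at most $Cp$, so $Y_n=O(1+T_n)$. Since $\|u(n)\|\le\|u(0)\|e^{Y_n}$ and $d'-d\le\|z\|^2\|u\|^2/d_0$, we have $d_n\le Ce^{3Y_n}$. Thus $\log d_n=O(1+T_n)$, which forces $T_n\to\infty$. As $p_n/T_n\ge\log(T_{n+1}/T_n)$,

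$$\sum p_n=\infty,\qquad\sum p_n/\log d_n=\infty.\tag{A.4}$$

From now on $d$ is taken sufficiently large. In particular, $\eta$ is nonincreasing in time.

**2) The noise moves every heavy-tailed coordinate away from zero.** We show that if $c_j>0$, then for every $L>0$,

$$|f_j|\ge L\eta\quad\text{infinitely often.}\tag{A.5}$$

Suppose $|f_j|<L\eta\le1/2$. By the sign property, with probability bounded below we have $|s_i|\le B$ for all $i\ne j$ and $|\sum_{i\ne j}f_is_i|\ge\kappa$.

Put $t=3L\eta d/\kappa$. Given the other sources, the event that $t\le|s_j|\le2t$ and $b_ju_j\ge0$ has probability at least a constant times $t^{-\alpha}$. This is of order $p/\log d$.

On these events, $|u_j'|\ge3L\eta\|u\|$. The other coordinates of $u'$ have total norm at most $(1+C\|x\|/d)\|u\|\le2\|u\|$. Hence $|f_j'|\ge L\eta\ge L\eta'$, and (A.5) follows from (A.4).

**3) A drift inequality.** Choose $0<\theta<\beta/2$ with $c_2J(\theta)<c_1J(-\theta)$. By (A.2) and independence, there is $\gamma>0$ such that $E(A_j/A_1)^\theta\le1-3\gamma p$ for $j\ne1$. For $0<a\le1$, set

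$$r_j=u_j/u_1,\qquad R=1/|f_1|,\qquad \varphi(r)=(r^2+a^2)^{\theta/2},\qquad V_a=\sum_{j\ne1}\varphi(r_j),$$

with $V_a=\infty$ if $u_1=0$. Then $(R^2-1)^{\theta/2}\le V_a\le NR^\theta$ and $R^\theta\le1+V_a$.

Put $\omega=\chi R/a$ and $\varepsilon=\eta R/a$. We claim that if $\varepsilon\le1$, then, with $C$ independent of $a$,

$$\Pr(\omega>\tfrac12)\le Cp\varepsilon^\alpha,\qquad E[V_a';\,\omega\le\tfrac12]\le(1-3\gamma p+Cp\varepsilon^\beta)V_a+Cpa^\theta.\tag{A.6}$$

The first bound follows from (A.3). For the second, write

$$r_j'=\frac{\bar r_j+\xi_j}{1+\xi_1},\qquad \bar r_j=\frac{A_j}{A_1}r_j,\qquad \xi_i=\frac{b_i}{A_1u_1}.$$

Given the magnitudes, the $\xi_i$ have mean zero and $|\xi_i|\le a\omega$. For $\omega\le1/2$, Taylor's formula bounds the average of $r_j'^2$ over the signs by $\bar r_j^2+C(1+\bar r_j^2)a^2\omega^2$. By Jensen's inequality, the average of $\varphi(r_j')$ is at most

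$$\varphi(\bar r_j)(1+C\omega^2)\le\varphi(\bar r_j)+C\varphi(r_j)A_j^\theta\min(1,\omega^2).$$

Since $E(A_j^\theta-1)^2\le Cp$, Cauchy–Schwarz and (A.3) give $E[A_j^\theta\min(1,\omega^2)]\le Cp\varepsilon^\beta$.

Finally, $\psi(r)=\varphi(r)-|r|^\theta$ satisfies $0\le\psi\le a^\theta$ and $|r\,\partial_r\psi|\le a^\theta$. Therefore

$$E\varphi(\bar r_j)\le(1-3\gamma p)|r_j|^\theta+\psi(r_j)+a^\theta E\Big|\log\frac{A_j}{A_1}\Big|\le(1-3\gamma p)\varphi(r_j)+Cpa^\theta.$$

Summing over $j$ proves (A.6).

**4) The direction returns arbitrarily close to $\pm e_1$.** Fix $0<\delta<1$ and choose $a$ with $Ca^\theta\le\gamma\delta$. Let $\tau$ be a stopping time at which $|f_1|\ge L\eta$, and put $H=2N(L\eta_\tau)^{-\theta}$. At time $\tau$ we have $V_a\le H/2$.

From then on, whenever $\delta<V_a<H$, we have $R^\theta\le2V_a/\delta$ and hence

$$\varepsilon^\theta\le\frac{4N}{\delta(La)^\theta}\,\frac{V_a}{H}.$$

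For large $L$, this gives $\varepsilon\le1$ and $C\varepsilon^\beta V_a+CH\varepsilon^\alpha\le\gamma V_a$. So (A.6) yields

$$E\min(V_a',H)\le(1-\gamma p)V_a.$$

Thus $\min(V_a,H)$, stopped on leaving $(\delta,H)$, is a supermartingale. It must leave, because its expected decrements are at least $\gamma\delta p$ and $\sum p=\infty$. It leaves at the top with probability at most $1/2$.

By (A.5), such a time $\tau$ follows any given time. Lévy's zero–one law now shows that $V_a\le\delta$ infinitely often.

**5) The direction stays close.** For $0<\nu\le\beta$, let $\Phi_\nu=d^{-\nu}+\|u\|^{-\nu}$. If $f_1^2\ge1/2$, the sign property gives $\Pr(y\ge1)\ge\kappa p$. Since $\|u'\|\ge(1+y)\|u\|$,

$$E\|u'\|^{-\nu}\le(1-\kappa p)\|u\|^{-\nu}.\tag{A.7}$$

Also $d'=(1+\|w\|^2y)d$, so $d^{-\nu}$ obeys the same inequality when $\|u\|\ge d$. Using the first inequality if $\|u\|<d$ and the second otherwise, we get

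$$E\Phi_\nu'\le\Phi_\nu-\kappa d^{-\beta-\nu}\qquad\text{when }f_1^2\ge1/2.\tag{A.8}$$

Now let $a=d^{-1/4}$, which is nonincreasing in time, and put $W=\min(1,V_a+C_1\Phi_{\theta/4})$. If $W<1$, then $f_1^2\ge1/2$ and $\varepsilon\le d^{-1/8}$. The additive errors in (A.6) are then at most $Cpd^{-\theta/4}$. For large $C_1$ they are absorbed by (A.8), so

$$EW'\le W-\gamma pV_a\mathbf 1\{W<1\}.$$

Hence $W$ converges and these decrements are summable. By Step 4 and $\Phi_{\theta/4}\to0$, the limit is zero. With $\Delta=\min_\pm\|f\mp e_1\|$, we conclude that

$$\Delta_n\to0,\qquad\sum p_n\Delta_n^\theta<\infty,\qquad\sum d_n^{-\beta-\nu}<\infty.\tag{A.9}$$

For the last sum, apply (A.8) from each fixed time until $f_1^2$ next drops below $1/2$.

**6) The norm and the gain.** We have $E\min(1,\chi^2)\le Cd^{-\alpha}\log d$ and $E\min(1,\Delta\|z\|^2)\le Cp\Delta^\beta$. By (A.9),

$$\sum(\chi^2+\Delta\|z\|^2)<\infty.\tag{A.10}$$

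Write $u'/\|u\|=(1+y)f+\Xi$, where $\Xi=(I-ff^\top)zz^\top f$. Then $\Xi\perp f$ and $\|\Xi\|\le\chi+3\Delta\|z\|^2$. Hence $f'-f\to0$, so $f$ converges to $e_1$ or $-e_1$. Moreover,

$$\log(\|u'\|/\|u\|)=\log(1+y)+\rho,\qquad\sum|\rho|<\infty.\tag{A.11}$$

For $\Lambda=\log\|w\|$, this gives

$$\Lambda'=-\log\frac{e^{-\Lambda}+ye^{\Lambda}}{1+y}+\rho .$$

The fraction is a weighted mean of $e^{\pm\Lambda}$. So $|\Lambda'|\le|\Lambda|+|\rho|$, and $|\Lambda|$ converges.

Eventually $\Pr(1\le y\le2)\ge\kappa p$, so this event occurs infinitely often. If $|\Lambda|$ had a positive limit, each late occurrence would reduce it by a fixed amount, which is impossible. Thus $\|w\|\to1$, proving part 1.

Let $\Pi_j(n)$ be the product of the factors $A_j$ over the first $n$ steps. By (A.2), (A.11) and the martingale law of large numbers,

$$\log d_n\sim c_1J(0)T_n,\qquad\log\Pi_j(n)=(c_jJ(0)+o(1))T_n.$$

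With $k_0=\beta c_1J(0)$, the first relation says that $T_{n+1}-T_n=e^{-(k_0+o(1))T_n}$. The increments of $e^{kT_n}$ therefore tend to zero for $0<k<k_0$ and to infinity for $k>k_0$. Hence $k_0T_n\sim\log n$. This proves part 2, and also

$$\Pi_j(n)=n^{q+o(1)},\qquad q=\frac{2c_j}{\alpha c_1}.$$

**7) The exponents.** Fix $j\ge2$ and put $M(n)=u_j(n)/\Pi_j(n)$. Its increments are $b_j/\Pi_j(n+1)$, and they are bounded by $\zeta\|w\|/\Pi_j(n)$. If the magnitudes of each input are revealed before its signs, $M$ is a locally square integrable martingale.

For $\lambda>1/\alpha$, (A.3) gives $\sum\zeta_n^2n^{-2\lambda}<\infty$. Therefore $\sum n^{q-\lambda}[M(n+1)-M(n)]$ converges.

Suppose $q\le1/\alpha$. Kronecker's lemma gives $M(n)=o(n^{\lambda-q})$, so $|u_j(n)|\le n^{1/\alpha+o(1)}$. Conversely, with conditional probability at least $\kappa/n$, we have $|s_1|\ge n^{1/\alpha}$, $|s_j|\ge1/B$, and signs for which $|u_j'|\ge|s_js_1w_1|$. Hence $|u_j(n)|\ge\kappa n^{1/\alpha}$ infinitely often. Dividing by $d_n$ gives (6).

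Suppose $q>1/\alpha$. Taking $\lambda=q$ shows that $M$ converges. Then (6) holds as a limit provided $M(\infty)\ne0$, which is proved next.

**8) The limit of $M$ is nonzero.** Choose $1/2<\mu<c_j/c_1$ and $\beta/\mu<\bar\alpha<\alpha$, and put $\nu=\mu\bar\alpha-\beta$. Take $\theta_1\in(0,\beta/2)$ with $\mu c_1J(2\mu\theta_1)<c_jJ(-2\theta_1)$. Since $d'/d=1+(z^\top w)^2$, (A.2) gives

$$E[(d'/d)^{\mu\theta_1}A_j^{-\theta_1}]\le\tfrac12E[(d'/d)^{2\mu\theta_1}+A_j^{-2\theta_1}]\le1$$

on a set $\mathcal U$ consisting of all states with $d$ large enough and $w$ close enough to $\pm e_1$.

Let $\tau$ be the first time after $k$ at which the state lies in $\mathcal U$ and $|f_j|\ge L\eta$. It is finite by (A.5) and part 1. Let $\sigma$ be the next exit time from $\mathcal U$, and put

$$X_n=(d_n/d_\tau)^\mu\,\Pi_j(\tau)/\Pi_j(n).$$

Then $X^{\theta_1}$ stopped at $\sigma$ is a supermartingale. So $X$ exceeds a level $\Gamma>1$ before $\sigma$ with probability at most $\Gamma^{-\theta_1}$. Until that happens or $\sigma$ is reached,

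$$\frac{|M(n+1)-M(n)|}{|M(\tau)|}\le\frac{\zeta_n}{t_n},\qquad t_n=\frac L{4\Gamma}\,\eta_\tau d_\tau\Big(\frac{d_n}{d_\tau}\Big)^\mu.$$

We have $G(\eta d)\le2p$, and $G(st)\le Cs^{-\bar\alpha}G(t)$ for $s\ge1$. For $L\ge4\Gamma$, it follows that

$$G(t_n)\le C(\Gamma/L)^{\bar\alpha}\,d_\tau^\nu\, d_n^{-\beta-\nu}.$$

By (A.8), the expected sum of these terms over $\tau\le n<\sigma$ is at most $C(\Gamma/L)^{\bar\alpha}$. By (A.3), a bound of this order holds for the probability that some $\zeta_n$ exceeds $t_n$. It also holds for the variance of the stopped martingale formed from the relative increments with $\zeta_n\le t_n$. Chebyshev's inequality gives

$$\Pr(M(\infty)=0)\le\Pr(\sigma<\infty)+\Gamma^{-\theta_1}+C(\Gamma/L)^{\bar\alpha}.$$

The first term vanishes as $k\to\infty$, by part 1. Letting $L\to\infty$ and then $\Gamma\to\infty$ completes the proof. ∎

## Appendix B: Proof of Theorem 3.2

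The recursion is now $u'=u+hQx$. Thus $(I-Q)u$ is constant; call its norm $\ell$.

**1)** If $\ell=0$, Theorem 3.1 applies in the range of $Q$. Otherwise follow Appendix A, with index $m$ in the role of index 1. Equation (A.1) holds with $A_i=1$ and $b_i=0$ for $i<m$. The tail upper bounds hold by assumption.

Step 1 holds with the lower bound $\|u\|\ge\ell$, except for the assertion $\|u\|\to\infty$. Step 2 (for $j\ge m$) and Steps 3 and 4 are unchanged. Three further points need checking.

First, $\|u\|\to\infty$ was used only to obtain $\liminf W=0$ in Step 5. This now follows from Step 4 and the inequality $V_a\ge(\ell/\|u\|)^\theta$.

Second, (A.7) needs a new proof. We have $\|u'\|\ge\|u\|(1+\tilde y+\xi)$, where

$$\tilde y=(z^\top Qf)^2,\qquad\xi=(z^\top Qf)\,(z^\top(I-Q)f),\qquad|\xi|\le\chi\ell/\|u\|.$$

Reversing the signs of $s_1,\dots,s_{m-1}$ reverses $\xi$ and preserves $\tilde y$. When $\chi\ell/\|u\|\le1/2$, average over this reversal and use Taylor's formula. Otherwise use $\|u'\|\ge\ell$. For $f_m^2\ge1/2$ we have $\Pr(\tilde y\ge1)\ge\kappa p$, so (A.3) gives

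$$E\|u'\|^{-\nu}\le(1-\kappa p)\|u\|^{-\nu}+CG(d\|u\|/\ell).$$

Since $G(t)\le Ct^{-3\beta/2}$ for $t\ge1$, the last term is at most $Cd^{-\beta/2}p\|u\|^{-\nu}$. Thus (A.7) holds for large $d$.

Third, in Step 6 the vector $u'/\|u\|$ has the extra term $-(I-Q)zz^\top f$. Its norm is at most $\chi+\Delta\|z\|^2$, and its component along $f$ is at most $\Delta\|z\|^2$ in size. By (A.10), both $f'-f\to0$ and (A.11) still hold.

The rest of Step 6, and Steps 7 and 8, now apply for $j>m$. For $i<m$, the coordinates $w_i(n)=u_i(0)P(n)$ are of smaller order than the errors in (6).

**2)** Since $h=u^\top x/d$ and $u_i$ is a nonzero constant, the sign property gives

$$\Pr(d'\ge2d)\ge\tfrac12\Pr\big(|s_i|\ge d^{3/2}/|u_i(0)|\big)\ge\kappa d^{-3\alpha_0/2}.$$

Choose $\nu>0$ so that $r=3\alpha_0/2+\nu<\alpha/2$. Then $E\,d'^{-\nu}\le d^{-\nu}-\kappa d^{-r}$, so $\sum d_n^{-r}<\infty$ almost surely. As $d_n$ is nondecreasing, $1/d_n=O(n^{-1/r})$.

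By Cauchy–Schwarz and the Marcinkiewicz–Zygmund law,

$$\|u(n)-u(0)\|^2\le d_n\sum_{k\le n}\|Qx(k)\|^2\le d_n\,n^{2/\alpha+o(1)}.$$

Hence $\|w(n)\|^2\le n^{2/\alpha-1/r+o(1)}\to0$. ∎
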